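# FMMI on Manifold Data: Mutual Information Minus Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The FMMI estimator computes Mutual Information (MI) by averaging the divergence of a flow from the product of the marginals to the joint distribution. We determine what it measures when the data lie near a manifold and the velocity field is exact. Outside vanishing time layers at the endpoints, it measures MI minus a *sliced* MI whose slices are the normal spaces of the data. For uniform marginals on spheres, the deficit is the sliced MI of Goldfeld and Greenewald. For generic data of less than half the ambient dimension, it is the entire MI. Under a transversality condition we also prove a sharp transition: for data of thickness $\sigma$, the $N$-sample estimate is consistent if $N\sigma\to\infty$, and tends to a Cauchy law centered at the biased value if $N\sigma\to0$. Finally, we characterize the noise schedules that remove the bias.

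## 1. Introduction

Mutual Information,

$$\mathsf I(X;Y)=\mathsf{KL}[\mathbb P_{X,Y}\,\|\,\mathbb P_X\otimes\mathbb P_Y],$$

does not change when $X$ and $Y$ are embedded into larger spaces. It is therefore well suited to data that concentrate near a manifold, such as images or normalized embeddings.

Butakov et al. (2025) estimate MI by interpolating linearly between samples of $\mathbb P_X\otimes\mathbb P_Y$ and $\mathbb P_{X,Y}$ and averaging the divergence of the flow matching field. A distinctive feature of their estimator, FMMI, is that both ends of the path are data. On manifold data, the path leaves the manifold and later returns to it, so its entropy changes by an unbounded amount at each end. The two changes have opposite signs, and one might expect them to cancel.

We ask **what FMMI measures on such data**. The unbounded parts do cancel, but they leave a finite remainder, which is itself a measure of dependence.

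Our results are the following:

1. For all rectifiable marginals, we identify the remainder as MI sliced along the normal spaces of the data. For arbitrary marginals and the conditional estimator, we relate its vanishing to the MMSE dimension.
2. For generic data of intrinsic dimension $k$ in $\mathbb R^d$, the remainder is the entire MI when $2k<d$. This threshold is sharp.
3. We find the limit law of the Monte Carlo estimate. For uniform marginals on spheres in dimensions at least four, a smooth positive joint density and $1\ll N\ll1/\sigma$, it is

$$\hat{\mathsf I}_N\ \Longrightarrow\ \mathsf I(X;Y)-\mathsf{SI}(X;Y)+2\pi\,\mathcal C,$$

where $\mathsf{SI}$ is sliced MI and $\mathcal C$ is a standard Cauchy variable.

Section 2 gives the background and Section 3 reviews related works. Section 4 contains the main identity. Sections 5 and 6 apply it to latent models and to the Monte Carlo estimate. Section 7 removes the bias, and Section 8 discusses the results. The longer proofs are in Appendix A.

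## 2. Background

**Information Theory.** Throughout, $X\in\mathbb R^{d_X}$ and $Y\in\mathbb R^{d_Y}$ are bounded and $\mathsf I(X;Y)<\infty$. We use the data processing inequality (DPI) and the lower semicontinuity of MI under weak convergence (Polyanskiy and Wu, 2024). *Sliced MI* (Goldfeld and Greenewald, 2021) is

$$\mathsf{SI}(X;Y)=\mathsf I(\Theta^{\mathsf T}X;\Phi^{\mathsf T}Y\mid\Theta,\Phi),$$

where $\Theta,\Phi$ are independent uniform directions. It vanishes only if $X$ and $Y$ are independent. Following Wu and Verdú (2011), $X$ has *full MMSE dimension* if, for an independent standard Gaussian $\xi$,

$$\lim_{s\to0}s^{-2}\,\mathbb E\big|X-\mathbb E[X\mid X+s\xi]\big|^2=d_X .$$

**Rectifiable Distributions.** We call $\mathbb P_X$ *rectifiable* if it is carried by countably many disjoint Borel sets $K_j$, each contained in a $C^1$ submanifold, and is absolutely continuous on $K_j$ with respect to the volume of that submanifold. The dimensions may differ and may equal $0$ or $d_X$. The tangent space $\operatorname{Tan}_x$ is then defined for $\mathbb P_X$-almost every $x$. We write $\Pi_x$ for the orthogonal projection onto the *normal* space $\operatorname{Tan}_x^\perp$.

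**Flow Matching.** Let $X'\sim\mathbb P_X$, $Y'\sim\mathbb P_Y$ and $(X,Y)$ be mutually independent. FMMI has two versions:

- In **jFMMI**, the *moving vector* is $Z=(X,Y)$, and $Z'=(X',Y')$.
- In **cFMMI**, it is $Z=X$, and $Z'=X'$. All fields and conditional expectations are additionally conditioned on $Y$.

Statements apply to both versions unless one is named. Let $d$ be the dimension of $Z$, and let $\xi$ be an independent standard Gaussian in $\mathbb R^d$, with blocks $\xi_X,\xi_Y$. We consider

$$Z_t=(1-t)Z'+tZ+\gamma_t\xi,\qquad v(z,t)=\mathbb E[\dot Z_t\mid Z_t=z],\qquad D_t=-\operatorname{div}v(Z_t,t).\tag{1}$$

The *schedule* $\gamma$ is positive and $C^1$ on $(0,1)$, with $\gamma_t=\gamma_{1-t}$. For jFMMI we write $Z_t=(X_t,Y_t)$. For cFMMI we write $X_t=Z_t$ and $Y_t=Y$.

The original method adds no noise to the path. If it is run with the independent coupling on *data of thickness $\sigma$*, meaning $Z$ plus $\mathcal N(0,\sigma^2\mathrm I)$ noise, then its marginals and velocity field are those of (1) with

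$$\gamma_t=\sigma\sqrt{t^2+(1-t)^2}.\tag{2}$$

We study the estimate produced with the exact field, and its mean over a time window:

$$\hat{\mathsf I}_N=\frac1N\sum_{n=1}^N D^n_{T^n},\qquad F_\epsilon=\int_\epsilon^{1-\epsilon}\mathbb E D_t\,\mathrm dt .$$

The summands are i.i.d. copies of $D_T$ with $T\sim\mathrm U[0;1]$. The window arises by itself, since $N$ uniform times lie in $[\epsilon;1-\epsilon]$ with high probability when $N\epsilon\ll1$.

## 3. Related Works

**Entropy along interpolants.** Besides FMMI, entropy-rate identities for interpolants are used by Rauscher (2026) to estimate entropies and by Trentini et al. (2026) to choose time grids. These works assume smooth densities. The latter computes the endpoint singularity of the conditional divergence of a Brownian bridge. Kamkari et al. (2024) use a related singularity in diffusion models to estimate intrinsic dimension. MINDE (Franzese et al., 2024) and InfoBridge (Kholkin et al., 2026) estimate MI along paths driven by Gaussian noise.

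**Singular distributions.** Koliander et al. (2016) develop entropy and MI for rectifiable laws. The behavior of MI at vanishing signal-to-noise ratio has been studied for noise with a density (Kelbert and Suhov, 2009). Reu et al. (2025) show that finitely many interpolating segments almost surely do not cross. The dimension count in our Section 5 follows the embedding theorems of Sauer et al. (1991) and Barański et al. (2020).

**Relation to our approach.** In FMMI, the "noise" that hides $X$ at small times is another data point, so it is as singular as the signal. We compute how much information such noise fails to hide. To our knowledge, neither this finite term nor the resulting limit laws have appeared before. Our tools include Wiener's Tauberian theory, integration by parts in the manner of Malliavin (1978), and a commutator estimate in the manner of DiPerna and Lions (1989).

## 4. Core Result

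The marginal entropies are symmetric in time, which gives an exact formula.

**Lemma 4.1.** For $0<\epsilon<1/2$,

$$F_\epsilon=\mathsf I(X_{1-\epsilon};Y_{1-\epsilon})-\mathsf I(X_\epsilon;Y_\epsilon).$$

Under (2) this also holds for $\epsilon=0$, so $\mathbb E D_T=\mathsf I(X_1;Y_1)$, which tends to $\mathsf I(X;Y)$ as $\sigma\to0$.

The question is thus whether $\mathsf I(X_\epsilon;Y_\epsilon)$ is small. Up to scaling and noise, $X_\epsilon$ is $X'$ displaced by about $\epsilon X$. The tangential part of this displacement is lost in the randomness of $X'$. The normal part can be read off from the position of $X_\epsilon$ relative to the manifold, however small $\epsilon$ is.

**Definition 4.2.** For rectifiable marginals and $\lambda\ge0$, the *normal-sliced information* is

$$\mathsf{NI}_\lambda=\mathsf I\big(\Pi_{X'}(X+\lambda\xi_X);\ \Pi_{Y'}(Y+\lambda\xi_Y)\ \big|\ X',Y'\big).$$

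For cFMMI the second argument is $Y$ itself, and $\mathbb P_Y$ is arbitrary. We set $\mathsf{NI}_\infty=0$.

We call $\mathbb P_X$ *transversal* if $\operatorname{Tan}_X+\operatorname{Tan}_{X'}=\mathbb R^{d_X}$ almost surely. We call it *separable* if $X$ is almost surely a function of $(X',\Pi_{X'}X)$.

**Theorem 4.3.** (FMMI on rectifiable data) Let the moving marginals be rectifiable. Let $\epsilon\to0$, $\gamma_\epsilon\to0$ and $\gamma_\epsilon/\epsilon\to\lambda\in[0;\infty]$, where the schedule may vary with $\epsilon$. If $\lambda=0$, assume that each moving marginal is transversal or separable. Then

$$F_\epsilon\ \longrightarrow\ \mathsf I(X;Y)-\mathsf{NI}_\lambda .\tag{3}$$

For $\lambda=\infty$, rectifiability is not needed.

The extra assumption at $\lambda=0$ holds generically (Section 5) and cannot be dropped (Appendix B). Without it, the proof still gives $\limsup F_\epsilon\le\mathsf I(X;Y)-\mathsf{NI}_0$.

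If $X$ has a density on an affine subspace, then $\Pi_{X'}X$ is constant and there is no bias. Gaussian tests, even degenerate ones, therefore cannot reveal the effect.

**Corollary 4.4.** If $X$ and $Y$ are each uniform on a unit sphere, with $d_X,d_Y\ge2$, and $\gamma_\epsilon/\epsilon\to0$, then for jFMMI

$$F_\epsilon\to\mathsf I(X;Y)-\mathsf{SI}(X;Y).$$

*Proof.* The marginals are transversal, $\Pi_{X'}X=\langle X',X\rangle X'$, and $X',Y'$ are independent uniform directions. □

For data of thickness $\sigma$, the full time integral is correct by Lemma 4.1. The missing information is carried by times within $O(\sigma)$ of the endpoints. This forces a large variance, which is the quantity assumed bounded in Theorem 4.4 of Butakov et al. (2025).

**Corollary 4.5.** For rectifiable moving marginals and the schedule (2),

$$\liminf_{\sigma\to0}\ \sigma\operatorname{var}D_T\ge\mathsf{NI}_1^2/2 .$$

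*Proof.* By (3) with $\epsilon=\sigma$, we have $\mathbb E[D_T;\,T\notin[\sigma;1-\sigma]]\to\mathsf{NI}_1$. The event has probability $2\sigma$. Apply Cauchy–Schwarz and note that $\mathbb E D_T$ is bounded. □

The bias also occurs beyond manifolds. The next result makes no geometric assumption.

**Theorem 4.6.** (Arbitrary marginals) Consider cFMMI with $\gamma_\epsilon=\lambda\epsilon$ for a fixed $\lambda\in(0,\infty)$. Suppose that no projection $\langle\omega,X\rangle$ with $\omega\ne0$ is independent of $Y$. Then $F_\epsilon\to\mathsf I(X;Y)$ if and only if $X$ has full MMSE dimension.

## 5. Latent Models

High-dimensional MI benchmarks are often built by passing low-dimensional latents through smooth maps (Foresti et al., 2026). Let

$$X=G_X(S_X),\qquad G_X=G_0+A,$$

where $S_X$ is bounded and has a density in $\mathbb R^{k_X}$, with $1\le k_X<d_X$. The map $G_0$ is an arbitrary $C^1$ map, and $A$ is a polynomial map of degree at most three. A property holds *generically* if it holds for Lebesgue-almost every $A$.

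For jFMMI we model $Y=G_Y(S_Y)$ in the same way and put $k=k_X+k_Y$. For cFMMI we put $S_Y=Y$ and $k=k_X$. We assume $\mathsf I(S_X;S_Y)<\infty$.

**Proposition 5.1.** Generically, $\mathbb P_X$ is rectifiable, and the following holds.

(a) If $2k_X\ge d_X$, then $\mathbb P_X$ is transversal.

(b) If $2k_X<d_X$, then $\mathbb P_X$ is separable. Moreover, for almost every $(t,s',s)$, the chord map $(u',u)\mapsto(1-t)G_X(u')+tG_X(u)$ has an injective differential at $(s',s)$, and takes its value at $(s',s)$ nowhere else.

**Corollary 5.2.** Generically, (3) holds for every $\lambda$. If each moving marginal has less than half its ambient dimension, then

$$F_\epsilon\to0\qquad\text{as }\epsilon\to0,\ \gamma_\epsilon/\epsilon\to0,$$

whatever the value of $\mathsf I(X;Y)$. For cFMMI with the quantization $Y=\lfloor X/\delta\rfloor$, the recovered fraction of MI satisfies

$$\lim_{\delta\to0}\frac{\mathsf I(X;Y)-\mathsf{NI}_0}{\mathsf I(X;Y)}=\max\Big\{2-\frac dk,\ 0\Big\}.$$

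## 6. Monte Carlo Estimate

We now turn to $\hat{\mathsf I}_N$ itself, on data of thickness $\sigma$ and with no time window.

Let $(X,Y)$ have a smooth positive density on $M_X\times M_Y$, where $M_X,M_Y$ are compact smooth submanifolds without boundary. Let $M$ be the manifold carrying $Z$, and let $k<d$ be its dimension. With $P_z=\mathrm I-\Pi_z$ the tangent projection, we quantify transversality by

$$\theta(z',z)=\sqrt{\lambda_{\min}(P_{z'}+P_z)} .$$

**Theorem 6.1.** (Transition at $N\asymp1/\sigma$) Suppose that $\mathbb E\,\theta(Z',Z)^{-q}<\infty$ for some $q>2$. Under (2), let $N\to\infty$ and $\sigma\to0$.

(a) If $N\sigma\to0$, then $\hat{\mathsf I}_N\Longrightarrow\mathsf I(X;Y)-\mathsf{NI}_0+\pi(d-k)\,\mathcal C$.

(b) If $N\sigma\to\infty$, then $\hat{\mathsf I}_N\to\mathsf I(X;Y)$ in probability.

On the unit sphere of $\mathbb R^n$ we have $\theta^2=1-|\langle z',z\rangle|$, so the moment is finite exactly when $q<n-1$. For a product of manifolds, $\theta$ is the minimum over the factors. The theorem thus covers products of spheres with $d_X,d_Y\ge4$, which gives the formula in the introduction.

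Below half the ambient dimension, the estimate loses all dependence on the data. Put

$$\beta(t)=\frac1t-\frac1{1-t}.$$

**Theorem 6.2.** (Low intrinsic dimension) In the generic latent model, let each moving marginal have less than half its ambient dimension. Under (2), for almost every $t$, almost surely

$$\lim_{\sigma\to0}D_t=-k\,\beta(t)-(d-2k)\frac{2t-1}{t^2+(1-t)^2}.$$

Consequently, $\hat{\mathsf I}_N\Longrightarrow\pi k\,\mathcal C$ as first $\sigma\to0$ and then $N\to\infty$.

For each $N$, the limiting estimate is a function of the sampled times alone.

## 7. Removing the Bias

Noise of size $\sqrt{t(1-t)}$ is standard for stochastic interpolants (Albergo et al., 2023). Theorem 4.3 shows exactly how much noise MI estimation needs.

**Corollary 7.1.** (a) Fix a schedule with $\gamma_t\to0$ as $t\to0$. Then $F_\epsilon\to\mathsf I(X;Y)$ for all bounded pairs with finite MI if and only if $\gamma_t/t\to\infty$.

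(b) Let $\gamma_t^2=t(1-t)+\sigma^2(t^2+(1-t)^2)$, with any $\sigma=\sigma_N\to0$. Draw the times $T^n$ from the density $1/(Lt(1-t))$ on $[1/N;1-1/N]$, where $L=2\log(N-1)$. Then

$$\frac LN\sum_{n=1}^N T^n(1-T^n)\,D^n_{T^n}\ \longrightarrow\ \mathsf I(X;Y)\quad\text{in }L^2,$$

with variance $O(\log^2N/N)$, for every bounded pair with finite MI.

*Proof.* (a) Sufficiency is the case $\lambda=\infty$ of Theorem 4.3. If instead $\gamma_\epsilon/\epsilon\to\lambda<\infty$ along a sequence, take $X=Y$ to be a fair bit. Its law is separable and $\mathsf{NI}_\lambda>0$.

(b) The mean is $F_{1/N}$, which converges to $\mathsf I(X;Y)$ by the case $\lambda=\infty$. By (5) below, $t(1-t)D_t$ is bounded in $L^2$, uniformly in $t$ and $\sigma\le1$. □

In particular, the schedules $t(1-t)$ and $\sin^2\pi t$ do not suffice, although they make every intermediate density smooth.

## 8. Discussion

With the exact field, FMMI is unbiased for data of any positive thickness. On thin data, however, an explicit part of the MI is carried by times that uniform sampling almost never visits. What remains is $\mathsf I(X;Y)-\mathsf{NI}_0$, which depends on the embedding and generically vanishes for low-dimensional data. Bridge noise and logarithmic time sampling together restore consistency.

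**Limitations.** Our results concern the exact minimizer of the flow matching loss, under the independent coupling and with i.i.d. evaluation samples. A trained network only approximates this field, and we make no claim about the effect of its errors. Theorem 6.2 is an iterated limit and gives no rate in $\sigma$. For transversal manifolds that violate the moment condition of Theorem 6.1, we obtain (3) but no limit law.

## A. Complete Proofs

We write $m=(1-t)Z'+tZ$ and $\dot m=Z-Z'$. The standard Gaussian density is $\varphi$, and $\|\cdot\|_{\mathrm{TV}}$ is the total variation norm.

We have $v(z,t)=\mathbb E[\dot m\mid Z_t=z]+(\dot\gamma_t/\gamma_t)(z-\mathbb E[m\mid Z_t=z])$. Differentiating Bayes' formula in $z$ gives

$$-D_t=\gamma_t^{-2}\operatorname{tr}\operatorname{cov}(\dot m,m\mid Z_t)+\frac{\dot\gamma_t}{\gamma_t}\big(d-\operatorname{tr}\operatorname{cov}(\xi\mid Z_t)\big).\tag{4}$$

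Since $m=Z_t-\gamma_t\xi$ and $\dot m$ is bounded,

$$\|D_t\|_{L^2}\le C\,(1+|\dot\gamma_t|)/\gamma_t .\tag{5}$$

### A.1. The main identity

*Proof of Lemma 4.1.* The density $p_t$ of $Z_t$ is a Gaussian mixture with bounded centers. It has Gaussian tails, while $\log p_t$, $v$ and their first spatial derivatives grow at most polynomially, locally uniformly in $t$. The continuity equation and integration by parts therefore give $\frac{\mathrm d}{\mathrm dt}\mathsf h(Z_t)=-\mathbb ED_t$. For cFMMI, the entropy here is $\mathsf h(X_t\mid Y)$.

This entropy equals the sum of the moving marginal entropies minus $\mathsf I(X_t;Y_t)$. The marginal entropies cancel in $F_\epsilon$, because $X_\epsilon$ and $X_{1-\epsilon}$ have the same law, as do $Y_\epsilon$ and $Y_{1-\epsilon}$.

Under (2), the argument holds on $[0;1]$, and $X_0$ is independent of $Y_0$. The limit as $\sigma\to0$ follows from DPI and lower semicontinuity. □

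Call two sequences of channels $\mathcal K_n,\mathcal K_n'$ acting on $X$ *equivalent* if $\|\mathcal K_n\alpha-\mathcal K_n'\alpha\|_{\mathrm{TV}}\to0$ for every probability measure $\alpha\ll\mathbb P_X$. Define equivalence for channels acting on $Y$ in the same way.

**Lemma A.1.** Pass $X$ and $Y$ independently through channels $\mathcal K_n$ and $\mathcal L_n$. Replacing these sequences by equivalent ones changes the MI of the outputs by $o(1)$.

*Proof.* Let $\mathbb Q=\mathbb P_X\otimes\mathbb P_Y$. Finite sums of product functions are dense in $L^1(\mathbb Q)$, and channels contract total variation. Hence

$$\|(\mathcal K_n\otimes\mathcal L_n)\nu-(\mathcal K_n'\otimes\mathcal L_n')\nu\|_{\mathrm{TV}}\to0$$

for every finite $\nu\ll\mathbb Q$. This applies to $\mathbb Q$ and to $\mathbb P_{X,Y}$.

The output MI is the $f$-divergence between the images of these two measures, with $f(s)=s\log s-s+1$. Define $f_a$ by $f_a(1)=f_a'(1)=0$ and $f_a''=f''\mathbf 1_{[1/a;a]}$.

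The function $(p,q)\mapsto qf_a(p/q)$ is Lipschitz, so the $f_a$-divergence changes by $o(1)$. The remainder $f-f_a$ is convex and nonnegative. By DPI, its divergence at the output of any channel is at most its divergence between $\mathbb P_{X,Y}$ and $\mathbb Q$. The latter tends to zero as $a\to\infty$ by dominated convergence. □

The next lemma is classical (Alexandrova et al., 1999).

**Lemma A.2.** Let $\psi_n\to\psi$ in $C^1_{\mathrm{loc}}(\mathbb R^a,\mathbb R^b)$. Let $\nu$ be a finite absolutely continuous measure such that $\mathrm D\psi$ is onto $\nu$-almost everywhere. Then $(\psi_n)_\#\nu\to\psi_\#\nu$ in total variation.

*Proof.* By approximation and a partition of unity, assume that $\nu$ has a continuous density supported in a small ball on which $\mathrm D\psi$ is onto and nearly constant. Append $a-b$ coordinate functions to make $\psi$ a diffeomorphism near this ball. The same coordinates work for $\psi_n$ when $n$ is large. The image densities converge pointwise by the change of variables formula, and hence in $L^1$ by Scheffé's lemma. Now discard the appended coordinates. □

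*Proof of Theorem 4.3.* By DPI and lower semicontinuity, $\mathsf I(X_{1-\epsilon};Y_{1-\epsilon})\to\mathsf I(X;Y)$. It remains to show that $\mathsf I(X_\epsilon;Y_\epsilon)\to\mathsf{NI}_\lambda$.

For $\lambda=\infty$ this follows from

$$\mathsf I(X_\epsilon;Y_\epsilon)\le\mathsf I(X;\epsilon X+\gamma_\epsilon\xi_X)\le\epsilon^2\,\mathbb E|X|^2/(2\gamma_\epsilon^2).$$

Let $\lambda<\infty$. Put $\eta=\epsilon/(1-\epsilon)$ and $\lambda_\epsilon=\gamma_\epsilon/\epsilon$, so that

$$X_\epsilon/(1-\epsilon)=X'+\eta(X+\lambda_\epsilon\xi_X).$$

We describe the construction for $X$. For jFMMI it is applied to $Y$ as well.

**Step 1: magnifying the normal direction.** After refining the pieces and discarding a null set, the $K_j$ are disjoint compact sets. Each lies in the graph of a globally defined $C^1$ map $f_j$, in its own orthonormal frame.

Given $z$, let $j(z)$ be the least $j$ with $\operatorname{dist}(z,K_j)\le\sqrt\eta$, or $1$ if there is none. Write $z=(z_1,z_2)$ in the frame $j=j(z)$, and set

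$$\Psi_\eta(z)=\big(j,\ z_1,\ (z_2-f_j(z_1))/\eta\big).$$

This Borel map is injective, so applying it to $X_\epsilon/(1-\epsilon)$ preserves MI.

Suppose that $X'=(U,f_j(U))\in K_j$, and write $X+\lambda_\epsilon\xi_X=(a,b)$ in frame $j$. The point $X'$ has positive distance from $K_1,\dots,K_{j-1}$, so the selected index is eventually $j$. The output is then

$$\Big(j,\ U+\eta a,\ b-\frac{f_j(U+\eta a)-f_j(U)}\eta\Big)\ \longrightarrow\ \big(j,\ U,\ L_U(X+\lambda\xi_X)\big),\tag{6}$$

where $L_u(a,b)=b-\mathrm Df_j(u)a$. The kernel of $L_U$ is $\operatorname{Tan}_{X'}$. Thus the limit is a one-to-one function of $(X',\Pi_{X'}(X+\lambda\xi_X))$.

Since $X'$, $Y'$ and $(X,Y)$ are independent, the chain rule shows that the MI between the limiting outputs is $\mathsf{NI}_\lambda$. Lower semicontinuity gives $\liminf\mathsf I(X_\epsilon;Y_\epsilon)\ge\mathsf{NI}_\lambda$.

**Step 2: total variation.** Assume that $\lambda>0$ or that $\mathbb P_X$ is transversal. We show that the laws in (6) converge in total variation when the input $X$ has any law $\alpha\ll\mathbb P_X$.

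By countable additivity, it suffices to work on an event $\{X'\in K_j,\ X\in K_i\}$. There $X=G(S)$, where $G$ parametrizes the $i$-th graph, and $U,S$ are independent with densities. The event that a wrong index is selected has vanishing probability.

Put $W=U+\eta a$. By continuity of translations in $L^1$, the law of $(W,S,\xi_X)$ converges in total variation to that of $(U,S,\xi_X)$. The output equals $(j,W,\psi_{\epsilon,W}(S,\xi_X))$, where

$$\psi_{\epsilon,w}(s,\zeta)=b-\frac{f_j(w)-f_j(w-\eta a)}\eta,\qquad(a,b)=G(s)+\lambda_\epsilon\zeta .$$

We may therefore replace $W$ by $U$, at a cost of $o(1)$, and condition on $U=w$.

The differential of $\psi_{\epsilon,w}$ is $\mathrm db-\mathrm Df_j(w-\eta a)\,\mathrm da$. Hence $\psi_{\epsilon,w}\to L_w(G(s)+\lambda\zeta)$ in $C^1_{\mathrm{loc}}$. If $\lambda>0$, the limit has a surjective differential everywhere. If $\lambda=0$, surjectivity means $\operatorname{Tan}_{G(s)}+\ker L_w=\mathbb R^{d_X}$, which holds almost surely by transversality. Lemma A.2 and dominated convergence in $w$ prove the claim.

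**Step 3: conclusion.** If Step 2 applies to every moving marginal, Lemma A.1 finishes the proof. Otherwise $\lambda=0$ and the remaining marginals are separable. Replace their channels by the identity. By DPI this can only increase MI, and by separability the limit given by Lemma A.1 is still $\mathsf{NI}_0$. This upper bound matches the lower bound of Step 1. □

### A.2. Arbitrary marginals

*Proof of Theorem 4.6.* As above, $F_\epsilon\to\mathsf I(X;Y)$ if and only if $\mathsf I(X_\epsilon;Y)\to0$. For $g\in L^1(\mathbb R^d)$ let $g_\eta=\eta^{-d}g(\cdot/\eta)$, and define

$$J=\{g\in L^1:\ \|\mathbb P_X*g_\eta\|_1\to0\text{ as }\eta\to0\}.$$

This is a closed, dilation-invariant ideal of the convolution algebra $L^1$. It is contained in $L^1_0=\{g:\int g=0\}$.

We use spectral synthesis for a point (Rudin, 1962, §7.2): *if the origin is the only common zero of the Fourier transforms of the members of a closed ideal of $L^1(\mathbb R^d)$, then that ideal is $L^1_0$.* We show that both properties in the theorem are equivalent to $J=L_0^1$.

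Let $\hat\xi_s=\mathbb E[\xi\mid X+s\xi]$. Then

$$s^{-2}\,\mathbb E\big|X-\mathbb E[X\mid X+s\xi]\big|^2=d-\mathbb E|\hat\xi_s|^2,\qquad\mathbb E|\hat\xi_s|=\|\mathbb P_X*(\nabla\varphi)_s\|_1 .$$

The variables $\hat\xi_s$ are bounded in $L^4$, so they tend to zero in $L^1$ exactly when they do in $L^2$. Full MMSE dimension is thus equivalent to $\partial_i\varphi\in J$ for all $i$. By spectral synthesis, this is equivalent to $J=L^1_0$.

Suppose that $J=L_0^1$. Then $(\alpha-\mathbb P_X)*\varphi_\lambda\in J$ for every probability measure $\alpha$. The channels $x\mapsto X'+\eta(x+\lambda\xi)$ are therefore equivalent to channels that ignore their input. Lemma A.1 gives $\mathsf I(X_\epsilon;Y)\to0$.

Conversely, suppose that $\mathsf I(X_\epsilon;Y)\to0$. For a Borel set $B$, put

$$\nu_B=\mathbb P(X\in\cdot\,,Y\in B)-\mathbb P(Y\in B)\,\mathbb P_X .$$

Pinsker's inequality gives $\nu_B*\varphi_\lambda\in J$. If $\omega$ is a common Fourier zero of $J$, then so is $s\omega$ for every $s>0$. Hence $\hat\nu_B(s\omega)=0$ for all $B$ and all $s>0$, and by conjugation for all real $s$. This says that $\langle\omega,X\rangle$ is independent of $Y$, so $\omega=0$. Therefore $J=L^1_0$. □

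### A.3. Latent models

*Proof of Proposition 5.1.* We drop the subscript $X$. By Fubini's theorem it suffices to fix $s\ne s'$ and $t\ne1/2$, and to prove each pointwise assertion for almost every $A$. The exceptional sets below are $\sigma$-compact, hence measurable.

A quadratic polynomial can have arbitrary gradients at two distinct points. So for almost every $A$, both $\mathrm DG(s)$ and $[\mathrm DG(s'),\mathrm DG(s)]$ have maximal rank. It follows that $G$ is a local embedding at almost every point, that $\mathbb P_X$ is rectifiable, and that $\operatorname{Tan}_X=\operatorname{im}\mathrm DG(S)$ almost surely. This proves (a) and the claim about the differential in (b).

Now let $2k<d$. Suppose that $H(A,w)\in\mathbb R^d$ is $C^1$, that $w$ ranges over an open subset of $\mathbb R^{2k}$, and that $\partial_AH$ is onto. Then $H^{-1}(0)$ is a $C^1$ manifold of smaller dimension than the space of polynomials $A$. Its projection to that space is null, so $H(A,\cdot)$ has no zero for almost every $A$. We apply this twice.

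First, take

$$H=G(u)-G(s)-\mathrm DG(s')a,\qquad u\ne s,\quad a\in\mathbb R^k .$$

The cubic $x\mapsto\langle x-s',u-s\rangle^3$ has zero gradient at $s'$ and different values at $u$ and $s$. Hence $\partial_AH$ is onto. Thus $s$ is the only point $u$ with $G(u)-G(s)\in\operatorname{im}\mathrm DG(s')$, which gives separability.

Second, take

$$H=(1-t)\big(G(u')-G(s')\big)+t\big(G(u)-G(s)\big),\qquad(u',u)\ne(s',s).$$

This is the integral of $G$ against a signed measure with at most four atoms. The measure is nonzero because $t\ne1/2$ and $s\neq s'$. Cubics interpolate arbitrary values at four points, so $\partial_AH$ is onto. □

*Proof of Corollary 5.2.* The first claim follows from Proposition 5.1. The second holds because separability gives $\mathsf{NI}_0=\mathsf I(X;Y)$.

For the last claim it remains to treat $2k\ge d$. With $\mathsf H$ denoting Shannon entropy, the ratio is $\mathsf H(Y\mid X',\Pi_{X'}X)/\mathsf H(Y)$. By transversality and the coarea formula, the law of $X$ given $(X',\Pi_{X'}X)$ is almost surely rectifiable of pure dimension $2k-d$.

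A bounded rectifiable law of pure dimension $r$ is exact-dimensional, so its $\delta$-quantization has entropy $(r+o(1))\log(1/\delta)$ (Young, 1982). All the entropies involved are at most $d\log(C/\delta)$, so dominated convergence gives the limit $(2k-d)/k$. □

### A.4. Limit laws

The function $\beta(t)-\pi\cot\pi t$ is bounded and has mean zero on $(0,1)$. The variable $\cot\pi T$ is standard Cauchy, and so are its sample means. Therefore

$$\frac1N\sum_{n=1}^N\beta(T^n)\Longrightarrow\pi\,\mathcal C .\tag{7}$$

**Lemma A.3.** In the setting of Theorem 6.1, let $p=\min\{q/2,2\}>1$ and $\tau=\min\{t,1-t\}$. Then

$$D_t=-(d-k)\beta(t)+R_t+Q_t,$$

where, uniformly in $t$ and $\sigma$,

$$\|R_t\|_{L^p}\le C,\qquad\|Q_t\|_{L^p}\le\frac C\tau,\qquad\|Q_t\|_{L^1}\le\frac C\tau\Big(\frac\sigma\tau\Big)^{1-1/p}.$$

*Proof.* We use only that $(Z',Z)$ has a smooth positive density $r$ on $M\times M$, together with the moment condition. By time reversal, assume $t\le1/2$. For cFMMI we condition on $Y$, and the constants are uniform by compactness.

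Call a function on $M\times M$ *tame* if its $C^1$ norm is bounded uniformly in $t$.

**Step 1: splitting the velocity.** Extend $z\mapsto P_z$ to a smooth, compactly supported matrix field $P$ on $\mathbb R^d$. Let $n$ be a smooth, compactly supported vector field that equals, near $M$, the displacement from the nearest point of $M$. On $M$ we have $n=0$ and $\mathrm Dn=\mathrm I-P$.

With $\mathbf e_i$ the standard basis, define the vector fields

$$e_i(z)=P(z)\mathbf e_i,\qquad e_{d+i}(z)=t\,\mathbf e_i,\qquad1\le i\le d .$$

Since $m=z'+t\dot m$, Taylor's formula gives

$$P(m)=P_{z'}+t\cdot(\text{tame}),\qquad n(m)/t=(\mathrm I-P_{z'})\dot m+t\cdot(\text{tame}).$$

Hence there are tame functions $g_i$ such that

$$\dot m=\frac{n(m)}t+\sum_{i=1}^{2d}g_i\,e_i(m).\tag{8}$$

Moreover, $(\operatorname{div}n)(m)=d-k+O(t)$.

**Step 2: lifting the fields $e_i$.** Let $B=[P_{z'},P_z]$. Its least singular value is $\theta$, so $\theta$ is Lipschitz. On $\{\theta>0\}$, the right inverse $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$ maps into $\operatorname{Tan}_{z'}\times\operatorname{Tan}_z$ and has norm $1/\theta$. Its derivative is

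$$\mathrm dB^+=-B^+(\mathrm dB)B^++(\mathrm I-B^+B)(\mathrm dB)^{\mathsf T}(BB^{\mathsf T})^{-1}=O(\theta^{-2}).$$

Each $e_i(m)$ has the form $P_{z'}h_1+th_2$ with $h_1,h_2$ tame. Write $(a,b)=B^+h_2$ and put

$$V_i=\Big(\frac{P_{z'}h_1+ta}{1-t},\ b\Big).$$

This is a tangent field on $\{\theta>0\}\subset M\times M$, and $\mathrm Dm\,V_i=e_i(m)$. With $\delta V_i=\operatorname{div}V_i+V_i\log r$, we have

$$|V_i|\le C\theta^{-1},\qquad|\delta V_i|\le C\theta^{-2}\in L^p .$$

**Step 3: integration by parts.** For tame $g$ and a test function $\psi$ on $\mathbb R^d$,

$$\mathbb E\big[g\,e_i(m)\cdot\nabla\psi(m)\big]=\mathbb E\big[g\,V_i(\psi\circ m)\big]=-\mathbb E\big[\psi(m)(V_ig+g\,\delta V_i)\big].$$

To justify the last equality, insert a cutoff $\chi(\theta/\kappa)$ that vanishes for $\theta\le\kappa$ and equals one for $\theta\ge2\kappa$. The extra term is $O(\mathbb E[\theta^{-2};\theta\le2\kappa])$, which vanishes as $\kappa\to0$.

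Let $\rho$ be the law of $m$, and write $\bar g=\mathbb E[g\mid m]$. In the sense of distributions, we have shown that

$$\operatorname{div}(\rho\,\bar g\,e_i)=\rho\ \mathbb E[V_ig+g\,\delta V_i\mid m].\tag{9}$$

Apply (9) to the constant fields $e_{d+i}$. It shows that $\nabla\rho$ is a finite measure, so $\rho$ has a density. It then shows that $\rho\bar g\in W^{1,1}$ for every tame $g$.

Define the score $s=\nabla\rho/\rho$ and the noiseless velocity $u=\mathbb E[\dot m\mid m]$, with $u=0$ on $\{\rho=0\}$. Then $u$ is bounded, and (9) gives

$$\|s(m)\|_{L^p}\le C/t,\qquad\|\nabla\rho\|_1+\|\nabla(\rho u)\|_1\le C/t .\tag{10}$$

Define $\nabla\bar g=(\nabla(\rho\bar g)-\bar g\nabla\rho)/\rho$ on $\{\rho>0\}$. Subtracting from (9) its case $g=1$, multiplied by $\bar g$, yields

$$e_i\cdot\nabla\bar g=\mathbb E[V_ig+(g-\bar g)\,\delta V_i\mid m].$$

This is bounded in $L^p$. By (8), $u=n/t+\sum_i\bar g_ie_i$ on $\{\rho>0\}$, and each $\operatorname{div}e_i$ is bounded. The product rule therefore gives

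$$\big\|(\operatorname{div}u)(m)-(d-k)/t\big\|_{L^p}\le C.\tag{11}$$

**Step 4: adding the noise.** Under (2) we have $|\dot\gamma_t/\gamma_t|\le1$, so the second term of (4) is bounded in $L^p$. The first term is the divergence of $((\rho u)*\varphi_{\gamma_t})/(\rho*\varphi_{\gamma_t})$ at $Z_t$. By the quotient rule, it equals

$$\mathbb E[(\operatorname{div}u)(m)\mid Z_t]+\mathbb E[\Delta\cdot s(m)\mid Z_t],\qquad\Delta=u(m)-\mathbb E[u(m)\mid Z_t].$$

Set $Q_t=-\mathbb E[\Delta\cdot s(m)\mid Z_t]$. The bound on $R_t$ follows from (11). The $L^p$ bound on $Q_t$ follows from (10), since $\Delta$ is bounded.

For any shift $h$, (10) gives

$$\int\rho(x)\,|u(x)-u(x+h)|\,\mathrm dx\le|h|\,\big(\|\nabla(\rho u)\|_1+\|u\|_\infty\|\nabla\rho\|_1\big)\le C|h|/t .$$

Consequently $\mathbb E|\Delta|\le2\,\mathbb E|u(m)-u(Z_t)|\le C\sigma/t$. Since $\Delta$ is bounded, its norm in $L^{p/(p-1)}$ is at most $C(\sigma/t)^{1-1/p}$. Hölder's inequality and (10) give the last bound. □

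*Proof of Theorem 6.1.* We use the inequality of von Bahr and Esseen (1965): for i.i.d. centered $W_n$ and $1\le p\le2$,

$$\mathbb E\Big|\frac1N\sum_{n=1}^NW_n\Big|^p\le2N^{1-p}\,\mathbb E|W_1|^p .$$

(a) Take $\epsilon=\sqrt{\sigma/N}$, so that $N\epsilon\to0$ and $\sigma/\epsilon\to0$. With probability tending to one, all sampled times lie in $[\epsilon;1-\epsilon]$. We may therefore multiply $R_T$ and $Q_T$ by the indicator $\chi$ of this window.

By Lemma A.3, $\mathbb E|\chi Q_T|\le C(\sigma/\epsilon)^{1-1/p}\to0$. The sample mean of $\chi R_T$ differs from its expectation by $o(1)$ in $L^p$. Since $\beta$ integrates to zero over the window, that expectation is $F_\epsilon-\mathbb E[\chi Q_T]$.

The moving marginals are transversal because $\theta>0$ almost surely. Theorem 4.3 thus gives $F_\epsilon\to\mathsf I(X;Y)-\mathsf{NI}_0$. The claim now follows from (7), Slutsky's lemma and the symmetry of $\mathcal C$.

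(b) By (5) and Lemma A.3, $\|D_t\|_{L^p}\le C\min\{1/\sigma,1/\tau\}$. Hence $\mathbb E|D_T|^p\le C\sigma^{1-p}$, and

$$\mathbb E\big|\hat{\mathsf I}_N-\mathbb ED_T\big|^p\le C(N\sigma)^{1-p}\to0 .$$

By Lemma 4.1, $\mathbb ED_T\to\mathsf I(X;Y)$. □

*Proof of Theorem 6.2.* Write $Z=G(S)$ and $Z'=G(S')$, with $G=G_X\times G_Y$ for jFMMI. Since $\mathsf I(S_X;S_Y)<\infty$, the pair $(S',S)$ has a compactly supported density $r$ in $\mathbb R^{2k}$. For cFMMI this holds conditionally on $Y$. We regard $m$ and $\dot m$ as functions of this pair.

Fix $t$, $\xi$ and a value $\mathbf s=(s',s)$ such that $\mathbf s$ is a Lebesgue point of $r$, $r(\mathbf s)>0$, and Proposition 5.1(b) holds for each moving marginal. Almost every choice qualifies. Then

$$B=\mathrm Dm(\mathbf s)=[(1-t)\mathrm DG(s'),\ t\,\mathrm DG(s)]$$

is injective, and $\mathbf s$ is the only preimage of $m(\mathbf s)$. By compactness, $|m(\mathbf u)-m(\mathbf s)|\ge c|\mathbf u-\mathbf s|$ on the support of $r$.

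Write $\gamma=\gamma_t$. Given $Z_t=m(\mathbf s)+\gamma\xi$, the posterior density of $w=(\mathbf u-\mathbf s)/\gamma$ is proportional to

$$r(\mathbf s+\gamma w)\ \varphi\Big(\xi-\frac{m(\mathbf s+\gamma w)-m(\mathbf s)}\gamma\Big).$$

The second factor tends to $\varphi(\xi-Bw)$. It is at most $Ce^{-c'|w|^2}$ wherever the first factor is nonzero. At a Lebesgue point,

$$\int|r(\mathbf s+\gamma w)-r(\mathbf s)|\,(1+|w|^2)\,e^{-c'|w|^2}\,\mathrm dw\to0 .$$

So the posterior converges in $L^1((1+|w|^2)\,\mathrm dw)$ to a Gaussian with covariance $(B^{\mathsf T}B)^{-1}$.

The increments of $m$ and $\dot m$, divided by $\gamma$, are $O(|w|)$. They converge to $Bw$ and $B\Lambda w$ respectively, where

$$\Lambda=\operatorname{diag}\big(-(1-t)^{-1}\mathrm I_k,\ t^{-1}\mathrm I_k\big).$$

Therefore

$$\gamma^{-2}\operatorname{tr}\operatorname{cov}(\dot m,m\mid Z_t)\to\operatorname{tr}\big(B\Lambda(B^{\mathsf T}B)^{-1}B^{\mathsf T}\big)=\operatorname{tr}\Lambda=k\beta(t),$$

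and likewise $\operatorname{tr}\operatorname{cov}(\xi\mid Z_t)\to2k$. Substituting into (4) gives the limit of $D_t$. Its second term is bounded and odd about $t=1/2$, so (7) gives the limit law. □

## B. The Assumption at $\lambda=0$

We show that (3) can fail at $\lambda=0$ for a general rectifiable law.

Let $K\subset[0;1]$ be compact, nowhere dense and of positive measure. Put $f(u)=1+\int_0^u\operatorname{dist}(s,K)\,\mathrm ds$. Then $f$ is $C^1$ and strictly increasing, and $f'=0$ on $K$. Define $(X,Y)$ as follows:

- With probability $1/2$, $X=(U,f(U))$ with $U$ uniform on $K$, and $Y$ is an independent fair bit.
- Otherwise, $X=(V,0)$ with $V\sim\mathrm U[0;1]$, and $Y=\mathbf 1\{V>1/2\}$.

All tangent lines are horizontal, and the height of $X$ is independent of $Y$. Thus $\mathsf{NI}_0=0$ for cFMMI.

Now put $(z_1,z_2)=X'+\eta X$, and consider the event

$$\{z_2\in f(K),\ \ z_1-f^{-1}(z_2)>\eta/2\}.$$

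When $X$ lies on the graph, its probability does not depend on $Y$. When both points lie on the segment, it does not occur. When $X'$ lies on the graph and $X$ on the segment, it occurs exactly when $Y=1$. Its probabilities given $Y=1$ and $Y=0$ therefore differ by $1/4$.

By Pinsker's inequality, $\mathsf I(X'+\eta X;Y)$ is bounded below by a positive constant, uniformly in $\eta$. By lower semicontinuity, the same holds for $\mathsf I(X_\epsilon;Y)$ if $\gamma_\epsilon$ decays fast enough. For such a schedule, $\limsup F_\epsilon<\mathsf I(X;Y)-\mathsf{NI}_0$.
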